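# Lead-and-Bet: Adaptive Certification with an Asymptotically Exact Sample-Size Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

Certifying that one Gaussian arm beats a target, at level $\alpha$ and with power $1-\beta$ against an effect $\Delta$, takes $(z_\alpha+z_\beta)^2\sigma^2/\Delta^2$ observations. We determine what replaces this formula when the effective arm is hidden among $K$ arms and a fixed budget is allocated adaptively. Let $\alpha\le\beta$ tend to zero with $z_\alpha/z_\beta$ convergent. The smallest budget, over all designs and all tests with family-wise error control, is asymptotic to

$$
\frac{\sigma^2}{\Delta^2}\Big[(1+M)z_\beta^2+\Big(1+\frac1M\Big)z_\alpha^2\Big],
\qquad
M=\max\Big\{\frac{z_\alpha}{z_\beta},\ \frac{K+\sqrt{K^2+4}}2\Big\}.
$$

A simple rule, *Lead-and-Bet* (LAB), attains it. For $K\ge32$ treatments sharing a control of unknown mean, we prove a formula of the same form. We also find the exact minimax exponent of posterior success on one-positive-arm families with a common negative mean. The comparison shows that a posterior certificate, which pools all observations of an arm equally, can be strictly suboptimal under every design.

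## 1 Introduction

An experimenter has several candidate designs and a fixed number of observations. She wants to finish with convincing evidence that a named design beats a target. Her first question is how large the experiment must be. With one candidate, the Neyman–Pearson lemma gives the textbook answer. With several, one budget must pay both for locating the effective candidate and for certifying it.

Li et al. (2026) study this task through *posterior success*, the event that some arm ends with a high posterior probability of beating the target. On families with one positive arm, their upper and lower bounds agree within a factor $O(\log K)$. They hold the credibility level fixed, and they propose certification against an unknown control as an extension.

Clinical trials pose the frequentist version of the question. It goes back to Paulson (1952) and Dunnett (1955), and many multi-stage designs have been proposed for it (Thall et al., 1988; Magirr et al., 2012). Imbens et al. (2026) give tests that remain valid under strategic allocation. To our knowledge, the smallest fixed budget over all adaptive designs and tests has not been determined, even to first order, when both errors are exponentially small.

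We determine it. LAB samples the current leader and weights each observation by how clearly that arm is leading (Section 3). We prove a finite-budget guarantee (Section 4) and a lower bound with the same leading constant, for every ratio of the two error exponents (Section 5). We then treat the shared control (Section 6) and return to posterior success (Section 7). Appendix A discusses further related work.

## 2 Problem Formulation

There are $K\ge2$ arms. Arm $i$ yields independent $\mathcal N(\mu_i,\sigma^2)$ observations with $\sigma$ known, and the target is zero. A *procedure* chooses each arm $A_t$ from past observations and internal randomness. After $T$ observations it outputs a set $\mathcal C\subseteq[K]$ of certified arms. Write $N_i(t)$ for the number of pulls of arm $i$ by time $t$.

A procedure has **level** $\alpha$ if

$$
\mathbb P_\mu(\mathcal C\text{ contains an arm with }\mu_i\le0)\le\alpha\qquad\text{for every }\mu\in\mathbb R^K. \tag{1}
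$$

Given an effect size $\Delta>0$, it has **power** $1-\beta$ if, for every $a\in[K]$,

$$
\mathbb P_\mu(a\notin\mathcal C)\le\beta\qquad\text{whenever }\mu_a\ge\Delta\text{ and }\mu_i\le0\text{ for all }i\ne a. \tag{2}
$$

Let $T^\star(\alpha,\beta)$ be the smallest budget at which some procedure satisfies both requirements.

Put $q=\Delta^2/\sigma^2$ and $z_\alpha=\Phi^{-1}(1-\alpha)$, so that $z_\alpha^2\sim2\log(1/\alpha)$. All asymptotic budgets refer to the limit

$$
\alpha,\beta\to0,\qquad z_\alpha/z_\beta\to R\in(0,\infty), \tag{3}
$$

with $K,\Delta,\sigma$ fixed. The usual choice $\alpha\le\beta$ gives $R\ge1$.

## 3 Lead-and-Bet

LAB keeps two numbers for each arm. The *evidence* $E_i$ decides certification, and the *score* $U_i$ decides sampling. A parameter $\lambda>0$ sets the exchange rate between the two error exponents.

> **Algorithm 1: Lead-and-Bet**
>
> Set $\eta=2\sqrt{\log K/(q(1+q/4)T)}$ and $E_i=U_i=0$ for all $i$.
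>
> For $t=1,\dots,T$:
>
> 1. Choose $i\in\arg\max_jU_j$.
> 2. Set $p=e^{\eta U_i}/\sum_je^{\eta U_j}$ and $v=p/(1+\lambda p)$.
> 3. Observe $X$ from arm $i$ and put $Y=X/\Delta$.
> 4. Add $qv(Y-v/2)$ to $E_i$.
> 5. Add $q(Y-1/2)-\lambda qv(Y-v/2)$ to $U_i$.
>
> Output $\mathcal C=\{i:E_i\ge\log(K/\alpha)\}$.

**Why these bets?** The evidence is the log-wealth of a gambler who bets that the arm has mean $v\Delta$ rather than zero. While the arms look alike, $p\approx1/K$ and the bets are small. An effective arm with an unlucky start therefore loses little evidence. Once it pulls ahead, $p\approx1$ and the bets are those of a one-arm test.

The score is the log-likelihood ratio of mean $\Delta$ against mean zero, minus $\lambda$ times the evidence already collected.

## 4 Sample-Size Guarantees

### 4.1 The sample-size factor

Define

$$
M_K=\frac{K+\sqrt{K^2+4}}2,\qquad r_K=\big(K-1+(M_K-1)^2\big)^{-1/2}<1,
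$$

and

$$
F_K(R)=\begin{cases}
K\big(R+\sqrt{1-(K-1)R^2}\big)^2,&R\le r_K,\\[2pt]
(1+M_K)(1+R^2/M_K),&r_K\le R\le M_K,\\[2pt]
(1+R)^2,&R\ge M_K.
\end{cases} \tag{4}
$$

The analysis of LAB involves the rate

$$
H_\lambda(p)=\min_{y\in\mathbb R}\big\{p(1-y)^2+(1-p+\lambda p)y^2\big\}=p\Big(1-\frac p{1+\lambda p}\Big).
$$

As a minimum of affine functions, $H_\lambda$ is concave. Its minimum over $[1/K,1]$ is therefore

$$
H_\lambda^\star=\min\{H_\lambda(1/K),\,H_\lambda(1)\}.
$$

**Lemma 1 (Choice of $\lambda$).** *For every $R>0$ there is $\lambda>0$ with $(1+\lambda R^2)/H^\star_\lambda=F_K(R)$. If $R\ge r_K$, one may take $\lambda=1/\max\{R,M_K\}$.*

The proof is in Appendix B.

### 4.2 Finite-budget certification

**Theorem 1 (Guarantee for LAB).** *For every $\lambda>0$, LAB has level $\alpha$. If $T\ge4\log K$, then on every instance in (2),*

$$
\mathbb P_\mu(a\notin\mathcal C)\le\exp\Big(-\tfrac12qH^\star_\lambda T+\lambda\log\frac K\alpha+\sqrt{q(1+q/4)T\log K}\Big).
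$$

The proof is in Appendix C. By Lemma 1, a budget $(1+o(1))F_K(R)z_\beta^2/q$ suffices in the limit (3).

### 4.3 Interpretation and proof ideas

**Demanding certificates.** If $R\ge M_K$, the budget is asymptotic to $(z_\alpha+z_\beta)^2/q$. To first order, the experimenter pays nothing for not knowing which arm is effective.

**Many arms.** For fixed $R$, we have $F_K(R)=K+1+R^2+O(1/K)$. The budget is then about $\big((K+1)z_\beta^2+z_\alpha^2\big)/q$. The number of arms multiplies the cost of power but not the cost of significance.

**Proof ideas.** We track a soft maximum of the scores. To first order, one observation changes it by $p$ times the change in the leader's score. The bet $v$ makes this quantity equal to the change in evidence minus the deterministic amount $qH_\lambda(p)/2$. Since the leader always has $p\ge1/K$, every pull makes progress at rate at least $qH_\lambda^\star/2$.

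## 5 Lower Bounds and Exact Optimality

**Theorem 2 (Sample-size formula).** *For every $K\ge2$, in the limit (3),*

$$
T^\star(\alpha,\beta)\sim\frac{\sigma^2}{\Delta^2}\,F_K(R)\,z_\beta^2 .
$$

The lower bound is proved in Appendix D.

**Proof idea.** We construct a data stream that is plausible both when some arm $a$ is effective and when it is not. Whatever the procedure decides about $a$, it then makes one of the two errors too often.

There are two stationary ways to do this. In the first, all arms show the same small mean, and the procedure cannot tell where to look. In the second, one arm shows a mean between zero and $\Delta$, and the procedure cannot decide about it. These give the first and third pieces of (4).

The middle piece uses both. All arms look alike until a time that depends on the procedure's allocation, and then the least-sampled arm pulls ahead. The resulting pairs of exponents fill the common tangent of the two stationary curves. The tangency condition is $\lambda^2+K\lambda=1$, whose positive root is $1/M_K$.

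## 6 An Unknown Shared Control

Now add a control arm $0$ with unknown mean and variance $\sigma^2$. Its observations count against the budget.

The level requirement becomes: for every $\mu\in\mathbb R^{K+1}$, the probability of certifying some $i$ with $\mu_i\le\mu_0$ is at most $\alpha$. Power is required at the slippage configurations

$$
\mu_a=b+\Delta,\qquad\mu_i=b\quad(i\in\{0,\dots,K\}\setminus\{a\}),
$$

for every $a\in[K]$ and $b\in\mathbb R$. Let $T^\star_{\rm ctl}(\alpha,\beta)$ be the smallest feasible budget.

**Theorem 3 (Sample-size formula with a control).** *Let $R\ge1$, and put*

$$
M=\max\Big\{R,\frac{K-4}4\Big\},\qquad G_K(R)=4(1+M)\Big(1+\frac{R^2}M\Big).
$$

*In the limit (3), $T^\star_{\rm ctl}\ge(1-o(1))G_K(R)z_\beta^2/q$ for every $K\ge2$. If $K\ge32$ or $R\ge7$, then*

$$
T^\star_{\rm ctl}(\alpha,\beta)\sim\frac{\sigma^2}{\Delta^2}\,G_K(R)\,z_\beta^2 .
$$

The proof is in Appendices D and E. For $K\ge32$ and $1\le R\le(K-4)/4$, the formula reads

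$$
T^\star_{\rm ctl}\sim\frac{\sigma^2}{\Delta^2}\Big(Kz_\beta^2+\frac{4K}{K-4}z_\alpha^2\Big).
$$

For larger $R$ it is the ordinary two-sample size $4(z_\alpha+z_\beta)^2\sigma^2/\Delta^2$.

**Proof idea.** Each alternative is paired with each null explanation of the same data. The procedure must make at least one member of every pair implausible. Blackwell's approachability argument reduces this to a one-step inequality. To prove that inequality with the sharp constant, we let the exchange rate $\lambda$ depend on the pair.

## 7 Connections and Comparisons

### 7.1 Static designs

Uniform sampling with $z$-tests needs the factor $K(1+R)^2$ in place of $F_K(R)$. With a control, the square-root allocation and two-sample $z$-tests need $(1+\sqrt K)^2(1+R)^2$. For $K=32$ and $\alpha=\beta$, the factors are as follows.

| | Static design | Adaptive optimum |
|---|---|---|
| Known target | $128$ | $34.1$ |
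| Shared control | $177.3$ | $36.6$ |

### 7.2 Posterior success

We now fix the certificate to be that of Li et al. (2026) and optimize only the design. Take $\sigma=1$ and a working prior $\mathcal N(m_0,1/n_0)$. If $S_i$ is the sum of the observations of arm $i$, its posterior $Z$-score is

$$
Z_i=\frac{n_0m_0+S_i}{\sqrt{N_i+n_0}}.
$$

Let $\mu^{(a)}$ have mean $\Delta$ at arm $a$ and mean $-\varepsilon\le0$ elsewhere. For fixed $z>0$ and $d\ge0$, put $z_T=z+\sqrt{dT}$ and

$$
r_T^\star=\inf\max_a\mathbb P_{\mu^{(a)}}\Big(\max_iZ_i<z_T\text{ at time }T\Big).
$$

The infimum is over designs that sample every arm at least once. When $d=0$ and $\varepsilon>0$, this is their minimax failure probability for equal negative means.

Write $g=\Delta+\varepsilon$ and $v_0=g/K-\varepsilon$, and define

$$
\Psi(d)=\min_{\substack{n,r\ge0\\Kn+r=1}}\left\{\frac{K-1}Kg^2n+\frac{\big(nv_0+r\Delta-\sqrt{d(n+r)}\big)_+^2}{n/K+r}\right\}. \tag{5}
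$$

**Theorem 4 (Exact exponent of posterior success).** *We have $-T^{-1}\log r_T^\star\to\Psi(d)/2$. The exponent is attained by sampling each arm once and then always sampling the arm that maximizes a fixed linear combination of $S_i$ and $N_i$. For a fixed credibility level,*

$$
\Psi(0)=\begin{cases}
\big(\Delta^2+(K-1)\varepsilon^2\big)/K,&\varepsilon^2\le\Delta^2/(K^2-K+1),\\[3pt]
\Big(\dfrac{\sqrt K\,\varepsilon+\sqrt{(K+1)\Delta^2-\varepsilon^2}}{K+1}\Big)^2,&\Delta^2/(K^2-K+1)\le\varepsilon^2\le K\Delta^2,\\[6pt]
\Delta^2,&\varepsilon^2\ge K\Delta^2 .
\end{cases}
$$

On these families, the lower bound of Li et al. says that $\Psi(0)\le\min\{\Delta^2,g^2/K\}$. By Theorem 4, that bound is attained for $\varepsilon>0$ exactly when $\varepsilon\ge\sqrt K\Delta$.

**Corollary 1 (Equal pooling is suboptimal).** *Let $\Delta=1$, $\varepsilon=0$ and $r_K<R<M_K$. Put $(\ell,d)=(1,R^2)/F_K(R)$. Then $\Psi(d)<\ell$.*

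At level $e^{-dT/2}$, LAB misses the effective arm with exponent at least $\ell/2$. No design gives the posterior certificate that exponent at the same nominal tolerance. This holds even though false certificates count as posterior successes. Both results are proved in Appendix F.

## 8 Discussion

The one-arm sample-size formula has a closed-form extension to adaptive experiments with $K$ arms. It has another for many treatments sharing a control. In both, the hardest data are those in which the effective arm first hides among the others and then only partly separates from them.

The formulas are first-order limits. For fixed $R$ and $q$, the remainder in Theorem 1 is negligible only once $\log(1/\beta)\gg K\log K$. Power is required on instances with one effective arm, and the constants $32$ and $7$ in Theorem 3 are not optimized. We leave open the exact budget with several effective arms, the remaining cases with a control, and the posterior exponent for unequal negative means.

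## References

- Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6.
- Castañón, D. A. (1995). Optimal search strategies in dynamic hypothesis testing. *IEEE Trans. Syst. Man Cybern.* 25.
- Dunnett, C. W. (1955). A multiple comparison procedure for comparing several treatments with a control. *JASA* 50.
- Hampson, L. V. and Jennison, C. (2015). Optimizing the data combination rule for seamless phase II/III clinical trials. *Stat. Med.* 34.
- Hayashi, M. (2009). Discrimination of two channels by adaptive methods and its application to quantum system. *IEEE Trans. Inf. Theory* 55.
- Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.* 36.
- Imbens, G., Masoero, L., Rakhlin, A., Richardson, T. S. and Vijaykumar, S. (2026). Demonstration experiments. arXiv:2603.06941.
- Kartik, D., Nayyar, A. and Mitra, U. (2022). Fixed-horizon active hypothesis testing. *IEEE Trans. Autom. Control* 67.
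- Komiyama, J., Tsuchiya, T. and Honda, J. (2022). Minimax optimal algorithms for fixed-budget best arm identification. *NeurIPS*.
- Li, Y., Jun, K.-S., Balagopalan, K., Nguyen, T., Zhao, Y., Zaidi, A. and Nassif, H. (2026). Halve-Then-Greedy: Adaptive sampling for posterior success with near-optimal instance dependence. arXiv:2610.20997.
- Li, Z. and Cheung, W. C. (2026). Closing the gap on the sample complexity of 1-identification. arXiv:2601.15620.
- Magirr, D., Jaki, T. and Whitehead, J. (2012). A generalized Dunnett test for multi-arm multi-stage clinical studies with treatment selection. *Biometrika* 99.
- Nitinawarat, S., Atia, G. K. and Veeravalli, V. V. (2013). Controlled sensing for multihypothesis testing. *IEEE Trans. Autom. Control* 58.
- Paulson, E. (1952). On the comparison of several experimental categories with a control. *Ann. Math. Statist.* 23.
- Robbins, H. and Siegmund, D. (1974). The expected sample size of some tests of power one. *Ann. Statist.* 2.
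- Shannon, C. E., Gallager, R. G. and Berlekamp, E. R. (1967). Lower bounds to error probability for coding on discrete memoryless channels. *Inf. Control* 10.
- Thall, P. F., Simon, R. and Ellenberg, S. S. (1988). Two-stage selection and testing designs for comparative clinical trials. *Biometrika* 75.
- Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. *AISTATS*.
- *The Brownian scanning problem over a fixed horizon.* arXiv:2612.07553.
- *Yes, follow the leader! On optimal Gaussian scanning.* arXiv:2612.45534.

# Appendix

## A Related Work

**Error-exponent tradeoffs.** The tradeoff for one data stream is classical (Hoeffding, 1965). For two simple hypotheses, adaptive choice of experiments does not improve it (Hayashi, 2009). For several hypotheses, Nitinawarat et al. (2013) give upper and lower bounds on the fixed-budget exponent. Kartik et al. (2022) allow inconclusive decisions in a Stein-type regime, where only one kind of error is exponentially small. Komiyama et al. (2022) express the minimax exponent of best-arm identification through a multi-batch game, without a closed form.

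**Search.** Following the leader is exactly optimal in symmetric problems of locating a single target. See Castañón (1995) and arXiv:2612.07553 for a fixed horizon, and arXiv:2612.45534 for expected time. Those problems assume that a target exists and impose no constraint like (1). Li and Cheung (2026) study the expected time to certify an arm at fixed confidence.

**Combining stages.** Hampson and Jennison (2015) optimize how selection-stage data enter the final test of a two-stage trial. Our results optimize the design and the test together.

**Borrowed tools.** Likelihood ratios with predictable alternatives appear in Robbins and Siegmund (1974). Choosing a forecast that cancels the effect of the next observation is the idea of defensive forecasting (Vovk et al., 2005). Appendix E uses the potential of Blackwell (1956), and batching as in Komiyama et al. The two-phase lower bound is analogous to the straight-line bound of Shannon et al. (1967). The event on which no arm is ever certified, in Appendix F, comes from Li et al. (2026).

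In Appendices B–E we divide all observations by $\Delta$. The effect size is then $1$ and the noise variance is $1/q$.

## B Proof of Lemma 1

Put $c(v)=(K-1)v^2+(1-v)^2$, and define two curves in the $(\ell,d)$-plane:

$$
P_{\rm s}(v)=\big(c(v)/K,\ v^2/K\big),\qquad P_{\rm c}(x)=\big((1-x)^2,\ x^2\big).
$$

By substitution, $\ell+\lambda d$ equals $H_\lambda(1/K)$ at $P_{\rm s}(1/(K+\lambda))$, and it equals $H_\lambda(1)$ at $P_{\rm c}(1/(1+\lambda))$. Also,

$$
H_\lambda(1)\le H_\lambda(1/K)\iff\lambda^2+K\lambda\le1\iff\lambda\le1/M_K .
$$

Let $(\ell,d)=(1,R^2)/F_K(R)$. We must find $\lambda$ with $\ell+\lambda d=H^\star_\lambda$.

**(a) $R\ge M_K$.** Here $(\ell,d)=P_{\rm c}(x)$ with $x=R/(1+R)$. Take $\lambda=1/R\le1/M_K$.

**(b) $R\le r_K$.** On $(0,1/M_K]$, the ratio $v^2/c(v)$ increases from $0$ to $r_K^2$. Choose $v$ with $v^2/c(v)=R^2$. Then $c(v)^{-1/2}=R+\sqrt{1-(K-1)R^2}$, so $(\ell,d)=P_{\rm s}(v)$. Take $\lambda=1/v-K$, which is at least $M_K-K=1/M_K$.

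**(c) $r_K<R<M_K$.** Take $\lambda=1/M_K$, $v=1/(K+\lambda)=\lambda$ and $x=1/(1+\lambda)$. The points $P_{\rm s}(v)$, $(\ell,d)$ and $P_{\rm c}(x)$ all lie on the line

$$
\ell+\lambda d=1/(1+M_K)=H_\lambda^\star .
$$

Their ratios $d/\ell$ are $r_K^2$, $R^2$ and $M_K^2$. For later use, it follows that

$$
(\ell,d)=fP_{\rm s}(v)+(1-f)P_{\rm c}(x)\quad\text{for some }f\in(0,1). \tag{6}
$$

This proves the lemma. ∎

## C Proof of the Finite-Budget Guarantee

**Step 1: Level.** Each bet $v$ is positive and is fixed before the observation. Hence $e^{E_i}$ is a supermartingale with initial value one whenever $\mu_i\le0$. Markov's inequality and a union bound give (1).

**Step 2: A potential.** Let $\Lambda_i$ be the sum of $q(Y-1/2)$ over the pulls of arm $i$, so that $U_i=\Lambda_i-\lambda E_i$. Define

$$
V=\eta^{-1}\log\sum_ie^{\eta U_i},\qquad W=\exp(V-\Lambda_a).
$$

Initially $W=K^{1/\eta}$. At all times $V\ge U_a$, so $W\ge e^{-\lambda E_a}$.

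Condition on the past. Write $e(Y)$ and $u(Y)$ for the increments of the leader's evidence and score. The increment of $V$ is

$$
\varphi(Y)=\eta^{-1}\log\big(1-p+pe^{\eta u(Y)}\big).
$$

Since $0<\lambda v<1$, the slopes of $u$ and $\varphi$ lie in $[0,q]$. Let $\mathbb E_m$ denote expectation for $Y\sim\mathcal N(m,1/q)$.

If the leader is not $a$, then $W$ is multiplied by $e^{\varphi(Y)}$. This factor increases in $Y$, and the leader's mean is at most $0$. Its expectation is therefore at most $\mathbb E_0e^{\varphi(Y)}$.

If the leader is $a$, the factor is $e^{\varphi(Y)-q(Y-1/2)}$. It is nonincreasing in $Y$, and the mean is at least $1$. Its expectation is therefore at most

$$
\mathbb E_1e^{\varphi(Y)-q(Y-1/2)}=\mathbb E_0e^{\varphi(Y)} .
$$

**Step 3: One-step decay.** Hoeffding's lemma for a Bernoulli variable gives $\varphi\le pu+\eta u^2/8$. Since $(1+\lambda p)v=p$,

$$
pu(Y)-e(Y)=qp(Y-\tfrac12)-qp(Y-\tfrac v2)=-\tfrac q2H_\lambda(p).
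$$

The leader has $p\ge1/K$. Moreover, $\exp(e(Y))$ is the likelihood ratio of mean $v$ against mean $0$. Thus

$$
\mathbb E_0e^{\varphi(Y)}\le e^{-qH_\lambda^\star/2}\,\mathbb E_ve^{\eta u(Y)^2/8}.
$$

Under mean $v$, the variable $u(Y)$ is Gaussian with variance $s^2\le q$. Its mean is $m=q(v-\lambda v^2/2-1/2)$, so $|m|\le q/2$. The assumption $T\ge4\log K$ gives $\eta q\le2$. Consequently,

$$
\mathbb E_ve^{\eta u^2/8}=\Big(1-\frac{\eta s^2}4\Big)^{-1/2}\exp\Big(\frac{\eta m^2/8}{1-\eta s^2/4}\Big)\le\exp\Big(\frac{\eta q(1+q/4)}4\Big).
$$

**Step 4: Conclusion.** Iterating over the $T$ pulls and substituting $\eta$,

$$
\mathbb E_\mu e^{-\lambda E_a}\le\mathbb E_\mu W\le\exp\Big(-\tfrac12qH_\lambda^\star T+\sqrt{q(1+q/4)T\log K}\Big).
$$

Markov's inequality for the event $\{E_a<\log(K/\alpha)\}$ proves Theorem 1. ∎

## D Proofs of the Lower Bounds

### D.1 Change of measure

Fix a procedure. An *auxiliary law* $\mathsf Q$ draws observation $t$ from $\mathcal N(m_t,1/q)$. The mean $m_t$ is determined by the past and by $A_t$, and it is bounded uniformly in $T$. Define the *cost* of an instance $\mu$ by

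$$
\mathrm{cost}(\mu)=\sum_{t=1}^T(m_t-\mu_{A_t})^2 .
$$

**Lemma 2.** *Fix $\mu$ and $p_0>0$. Suppose an event $B$ of the history has $\mathsf Q(B)\ge p_0$, and $\mathrm{cost}(\mu)\le cT+O(1)$ on $B$. Then $\mathbb P_\mu(B)\ge\exp(-qcT/2-O(\sqrt T))$, uniformly over procedures.*

*Proof.* The procedure's choices cancel in the likelihood ratio, so

$$
\log\frac{d\mathsf Q}{d\mathbb P_\mu}=\frac q2\mathrm{cost}(\mu)+q\sum_t(m_t-\mu_{A_t})(Y_t-m_t).
$$

The last term is a $\mathsf Q$-martingale with variance $O(T)$. By Chebyshev's inequality, it is $O(\sqrt T)$ outside an event of $\mathsf Q$-probability $p_0/2$. Integrate $d\mathbb P_\mu/d\mathsf Q$ over the rest of $B$. ∎

Call $(a,\mu,\mu')$ a *confusing triple* if power for arm $a$ is required at $\mu$, while certifying $a$ is an error at $\mu'$. Suppose that, on every history, some triple from a fixed finite list satisfies

$$
\mathrm{cost}(\mu)\le\ell T+O(1),\qquad\mathrm{cost}(\mu')\le dT+O(1). \tag{7}
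$$

Then one triple satisfies (7) with $\mathsf Q$-probability bounded below. Split that event according to whether $a\in\mathcal C$, and apply Lemma 2 to the more likely part. This gives

$$
\log(1/\beta)\le q\ell T/2+O(\sqrt T)\quad\text{or}\quad\log(1/\alpha)\le qdT/2+O(\sqrt T).
$$

If $(\ell,d)=(1,R^2)/F$, either inequality implies $T\ge(1-o(1))Fz_\beta^2/q$. So it suffices to establish (7).

Below, $\mathbf e_a$ is the instance with mean $1$ at arm $a$ and mean $0$ elsewhere. We always take $\mu=\mathbf e_a$.

### D.2 Proof of Theorem 2

The upper bound follows from Theorem 1 and Lemma 1. For the lower bound we use the three cases of Appendix B.

**(a)** Give arm $1$ mean $x$ and all other arms mean $0$. Then (7) holds with $a=1$ and $\mu'=0$.

**(b)** Give all arms mean $v$, and let $a$ be a least-sampled arm. Let $\mu'$ be $0$ at $a$ and $v$ elsewhere. The two costs are $v^2T+(1-2v)N_a(T)$ and $v^2N_a(T)$. Since $v<1/2$ and $N_a(T)\le T/K$, (7) follows.

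**(c)** Take $v,x,f$ from (6). They satisfy $1-x<v<1/2<x$. Define

$$
\Gamma(t)=v^2t+(1-2v)\min_iN_i(t)+(1-x)^2(T-t).
$$

Let $\tau$ be the first time at which $\Gamma(t)\ge\ell T$, or $T$ if there is none. Let $a$ be a least-sampled arm at time $\tau$. Under $\mathsf Q$, all arms have mean $v$ up to time $\tau$. Afterwards arm $a$ has mean $x$ and the others have mean $0$.

Since $\min_iN_i(t)\le t/K$,

$$
\Gamma(t)\le t\,c(v)/K+(1-x)^2(T-t).
$$

The right side is strictly increasing in $t$, and by (6) it equals $\ell T$ at $t=fT$. Hence $\tau\ge fT$. The increments of $\Gamma$ are at most one, so

$$
\mathrm{cost}(\mathbf e_a)\le\Gamma(\tau)\le\ell T+1 .
$$

The last inequality can be rewritten as

$$
\big(v^2-(1-x)^2\big)(\tau-fT)+(1-2v)\big(N_a(\tau)-fT/K\big)\le1 .
$$

The first term is nonnegative, so $N_a(\tau)\le fT/K+O(1)$. Let $\mu'$ be $0$ at $a$ and $v$ elsewhere. Using $v<x$,

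$$
\mathrm{cost}(\mu')\le v^2N_a(\tau)+x^2(T-\tau)\le dT+O(1).
$$

This proves (7) and the theorem. ∎

### D.3 The lower bound in Theorem 3

Let $(\ell,d)=(1,R^2)/G_K(R)$.

**Case 1: $M=R$.** Put $u=1/(2(1+R))$, so that $(\ell,d)=(u^2,(1/2-u)^2)$. Give arm $1$ mean $1-u$, the control mean $u$, and all other arms mean $0$. Let $\mu'$ be $1/2$ at arms $0$ and $1$, and $0$ elsewhere. Then (7) holds with $a=1$.

**Case 2: $M=(K-4)/4>R$.** Here $K\ge9$. Put $v=1/(K-2)$ and $u=2/K$, so that $v\le\min\{u,1/2-u\}$. The points

$$
P_1=\big(c(v)/K,\ (1/2-v)^2/K\big),\qquad P_2=\big(u^2,\ (1/2-u)^2\big)
$$

lie, together with $(\ell,d)$, on the line $\ell+d/M=1/K$. The ratio $d/\ell$ is less than $1$ at $P_1$ and equals $M^2$ at $P_2$. Hence $(\ell,d)=fP_1+(1-f)P_2$ for some $f\in(0,1)$.

Let $n=\lfloor fT/K\rfloor+1$, and define $\mathsf Q$ as follows.

- The control always has mean $u$.
- Each treatment has mean $v$ for its first $n$ pulls.
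- After its $n$th pull, a treatment has mean $1-u$ if it was the last of all $K$ treatments to reach $n$ pulls. Otherwise it has mean $0$.

Suppose all treatments reach $n$ pulls, and let $a$ be the last. Let $\mu'$ be $1/2$ at arms $0$ and $a$, and $v$ elsewhere. Then

$$
\mathrm{cost}(\mathbf e_a)\le nc(v)+(T-Kn)u^2,
$$

$$
\mathrm{cost}(\mu')\le n(\tfrac12-v)^2+(T-Kn)(\tfrac12-u)^2 .
$$

These bounds give (7).

Otherwise, let $a$ be a least-sampled treatment. It has $n'\le fT/K$ pulls. Since $c(v)\ge(K-1)/K\ge Ku^2$,

$$
\mathrm{cost}(\mathbf e_a)\le n'c(v)+(T-Kn')u^2\le\ell T .
$$

Let $\mu'$ be $u$ at the control and $v\le u$ at every treatment. Its cost is at most $v^2T$. Finally, $d\ge\ell$ implies $d\ge(K-4)/K^2\ge v^2$. So (7) holds in this case too. ∎

## E The Upper Bound with a Shared Control

### E.1 Parameters

Put $k=4(1+M)$. The hypotheses give $k\ge\max\{K,32\}$, so $M\ge7$. The pair $(\ell,d)=(1,R^2)/G_K(R)$ satisfies

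$$
\ell+d/M=1/k,\qquad\ell\le d\le M^2\ell .
$$

Define

$$
v=\frac1{k-2},\qquad y=\frac12-v=2Mv,\qquad\gamma=\frac{2y}{kd-y^2},
$$

$$
\omega=\gamma\Big(M\ell-\frac dM\Big),\qquad w=\frac{1+\omega}2 .
$$

From $\ell\le d$ we get $kd\ge(k-4)/k\ge4y^2$ and $M\ell\le(k-4)^2/(4k^2)\le y^2$. Together with the identity $kd\gamma=2y+\gamma y^2$, these imply

$$
0<\gamma y\le\tfrac23,\qquad0\le\omega\le\tfrac13,\qquad\gamma\omega\le\tfrac49,\qquad kd\gamma\le\tfrac43,\qquad kd\gamma^2\le\tfrac{16}9 . \tag{8}
$$

A *scenario* is a tuple $h=(a,b,\theta,\theta_0)$ with $a\in[K]$ and $\theta\le\theta_0$. It pairs the slippage configuration $(a,b)$ with null means $\theta$ for arm $a$ and $\theta_0$ for the control.

Put $\tau=\theta-b$ and $\xi=\tau-1/2$. Let $\hat\xi$ be $\xi$ clipped to $[-1/2,\omega/2]$, and set

$$
M_h=M(1-\gamma\hat\xi).
$$

By (8),

$$
M_h\ge\frac79M>5,\qquad\frac d{M_h}-\frac dM=\frac{d\gamma\hat\xi}{M_h}\le\frac2{45k},\qquad\ell+\frac d{M_h}<\frac1{30}. \tag{9}
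$$

For an arm $i$ and a real number $x$, define the payoff

$$
g_h(i,x)=(x-b-\mathbf 1_{i=a})^2-\ell+\frac{\mathbf 1_{i=a}(x-\theta)^2+\mathbf 1_{i=0}(x-\theta_0)^2-d}{M_h}.
$$

### E.2 The one-step inequality

**Lemma 3.** *For every finitely supported distribution $\pi$ on scenarios, some arm $i$ satisfies $\mathbb E_\pi g_h(i,x)\ge0$ for all $x\in\mathbb R$.*

*Proof.* Let $\nu_i$ minimize $\mathbb E_\pi g_h(i,\cdot)$. It suffices to find a convex combination of the numbers $\mathbb E_\pi g_h(i,\nu_i)$ that is nonnegative. Write $p_i=\pi(a=i)$.

**Step 1: Some treatment $j$ has $p_j\ge1/4$.** Put weight $w$ on arm $j$ and weight $1-w$ on the control. Note that $w(1-w)\ge2/9$.

For $\tau\ge0$, we claim that

$$
w(1-\tau)^2+(1-w)\tau^2\ge(1+M_h)(\ell+d/M_h). \tag{10}
$$

The left side equals $\frac14+\xi^2-\omega\xi$, which is at least $\frac14+\hat\xi^2-\omega\hat\xi$. The right side equals $\frac14-\omega\hat\xi+d\gamma^2\hat\xi^2/M_h$. Since $d\gamma^2\le M_h$, the claim follows.

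Consider a scenario with $a=j$ and $\tau\ge0$. Put $x=\nu_j-b$ and $x_0=\nu_0-b$. Because $\theta_0\ge\theta$, we have $(\nu_0-\theta_0)^2\ge(\tau-x_0)_+^2$. Strong convexity gives

$$
(x-1)^2+\frac{(x-\tau)^2}{M_h}\ge\frac{(1-\tau)^2}{1+M_h}+\Big(x-\frac{M_h+\tau}{1+M_h}\Big)^2,
$$

$$
x_0^2+\frac{(\tau-x_0)_+^2}{M_h}\ge\frac{\tau^2}{1+M_h}+\Big(x_0-\frac\tau{1+M_h}\Big)^2 .
$$

If $\tau<0$, then $M_h$ is the same as at $\tau=0$. Use $(x-\tau)^2\ge x_+^2$ and drop the control's null term. This yields the same lower bounds as at $\tau=0$.

Let $D=\nu_j-\nu_0$. We use the inequality $ws^2+(1-w)t^2\ge w(1-w)(s-t)^2$ in two ways.

- If $a=j$, then (10) and $M_h/(1+M_h)\ge5/6$ show that the weighted payoff is at least $\frac29(\frac56-D)_+^2$.
- If $a\ne j$, then (9) shows that it is at least $\frac29D^2-\frac1{30}$.

Average over $\pi$ and minimize over $D$. The result is at least

$$
(1-p_j)\Big(\frac29\cdot\frac{25}{36}\,p_j-\frac1{30}\Big)\ge0 .
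$$

**Step 2: All $p_i<1/4$; reduction to one scenario.** Put weight $p_i$ on treatment $i$. For a scenario $h$ in the support of $\pi$, write

$$
p=p_a,\qquad z=\nu_a-b,\qquad s=\frac1{kp}-1 .
$$

The weighted payoff of $h$ is

$$
\sum_ip_i(\nu_i-b)^2+p(1-2z)-\ell+\frac{p(z-\tau)^2-d}{M_h}.
$$

Let primes refer to an independent copy of $h$. Symmetrization gives

$$
\begin{aligned}
\mathbb E\sum_ip_i(\nu_i-b)^2
&=\tfrac12\mathbb E\big[(\nu_{a'}-b)^2+(\nu_a-b')^2\big]\\
&\ge\tfrac14\mathbb E(z+z')^2\\
&\ge\mathbb E\big[z^2/2+vz-v^2/2\big].
\end{aligned}
$$

Also $\mathbb Es\le K/k-1\le0$. Define

$$
A(p,z)=\frac{z^2}2+vz-\frac{v^2}2+p(1-2z)-\ell+\Big(\frac{1-2v}k+\frac{y^2}{kM}\Big)s .
$$

It now suffices to prove, for each scenario, that

$$
M_hA(p,z)+p(z-\tau)^2\ge d . \tag{11}
$$

Put $\zeta=z-v$. We use $p(1+s)=1/k$, $v-1/k=2v/k$ and $y=2Mv$ to expand $A$ as

$$
A=\frac{kd-y^2+y(2\zeta+ys)}{kM}+Q,\qquad Q=\frac{\zeta^2}2+2ps\zeta+(1-2v)ps^2 . \tag{12}
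$$

**Step 3: Proof of (11) when $p<v/2$.** Here $s>1-4/k\ge7/8$, so $kps^2=s^2/(1+s)\ge49/120$. The terms of (12) involving $\zeta$ sum to $\zeta^2/2+2(v-p)\zeta$, which is at least $-2v^2$. With (9),

$$
\begin{aligned}
k\Big(A-\frac d{M_h}\Big)
&\ge(1-2v)kps^2-2kv^2+\frac{y^2(s-1)}M-\frac2{45}\\
&\ge\frac{14}{15}\cdot\frac{49}{120}-\frac{64}{900}-\frac1{224}-\frac2{45}>0 .
\end{aligned}
$$

**Step 4: Proof of (11) when $p\ge v/2$.** First let $\tau\ge0$, and put $e=\xi-\zeta-ys$. Then $\tau-z=e+y(1+s)$. By (12) and the definition of $\gamma$,

$$
M_hA+p(z-\tau)^2-d=M_hQ+pe^2+\frac{2y(\xi-\hat\xi)}k-\frac{\gamma y\,\hat\xi(2\zeta+ys)}k . \tag{13}
$$

The third term is nonnegative. Put $u=2|\zeta|+|s|/2$, so that $|\hat\xi|\le|\xi|\le|e|+u$. Since $1/k\le\min\{2p,1/32\}$, the last term of (13) has absolute value at most

$$
\frac{2(|e|+u)u}{3k}\le pe^2+\frac{8u^2}{9k}\le pe^2+\frac{\zeta^2}4+ps^2 .
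$$

On the other hand,

$$
5Q-\frac{\zeta^2}4-ps^2\ge\frac94\zeta^2+10ps\zeta+\frac{11}3ps^2\ge0,
$$

because $25p^2\le\frac{33}4p$ for $p\le1/4$. In particular $Q\ge0$. As $M_h>5$, the right side of (13) is nonnegative.

Now let $\tau<0$, so that $M_h$ is the same as at $\tau=0$. If $z\ge0$, then $(z-\tau)^2\ge z^2$, and the case $\tau=0$ applies. If $z<0$, then

$$
A(p,z)-A(p,0)=z^2/2+(v-2p)z\ge0,
$$

and the case $\tau=z=0$ applies. ∎

### E.3 The procedure

Fix a small $\rho\in(0,\ell)$.

**Step 1: Centering.** Spend $\lceil\rho T\rceil$ observations on the control, and subtract their mean from all later observations. We condition on this pilot sample, and all means below are centered accordingly.

Put $b_0=\sqrt{\ell/\rho}$. The centered control mean lies in $[-b_0,b_0]$, except with probability at most $2e^{-q\ell T/2}$. Let $I=[-b_0,b_0+1]$, and restrict to the compact set of scenarios with $b,\theta,\theta_0\in I$.

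**Step 2: Sampling.** By uniform continuity, there is a finite set $\mathcal H$ of scenarios such that every $g_h$ is within $\rho/2$ of some $g_{h'}$ with $h'\in\mathcal H$. The approximation is uniform over arms and over $x\in I$.

Divide the remaining budget into $J$ blocks of equal length $L$, ignoring fewer than $J$ leftover observations. Block $j$ samples a single arm $i_j$. Let $\bar Y_j$ be its sample mean, and let $x_j$ be $\bar Y_j$ clipped to $I$.

Let $G_h$ be the sum of $g_h(i_j,x_j)$ over the completed blocks, and let $G_h^-=\max\{-G_h,0\}$. Choose the next arm by Lemma 3, with $\pi$ proportional to $(G_h^-)_{h\in\mathcal H}$. Choose any arm if all these weights vanish. Then

$$
\sum_{h\in\mathcal H}\big((G_h+g_h)^-\big)^2\le\sum_{h\in\mathcal H}(G_h^--g_h)^2\le\sum_{h\in\mathcal H}(G_h^-)^2+|\mathcal H|\sup g^2 .
$$

After $J$ blocks, $G_h\ge-O(\sqrt J)$ on $\mathcal H$. Take $J$ large, depending on $\rho$ but not on $T$. Then, on every history and for every scenario in the compact set,

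$$
\frac1J\sum_{j=1}^Jg_h(i_j,x_j)\ge-\rho . \tag{14}
$$

**Step 3: Certification.** Certify treatment $a$ if

$$
\min_{\theta\le\theta_0\text{ in }I}\ \frac1J\Big[\sum_{j:i_j=a}(x_j-\theta)^2+\sum_{j:i_j=0}(x_j-\theta_0)^2\Big]\ge d .
$$

Under any instance, the statistic

$$
\mathcal X=qL\sum_j(\bar Y_j-\mu_{i_j})^2
$$

has the $\chi^2_J$ distribution. For fixed $J$, its tail at $t$ is $e^{-t/2+O(\log t)}$.

Clipping preserves order and does not increase distances. Hence any false certificate implies $\mathcal X\ge qLJd$.

Now consider a slippage configuration whose centered baseline lies in $[-b_0,b_0]$. If $a$ is not certified, apply (14) with the true $(a,b)$ and the minimizing $(\theta,\theta_0)$. This gives $\mathcal X\ge qLJ(\ell-\rho)$.

Since $LJ=(1-\rho)T+O(1)$, the level and miss exponents are at least

$$
q(1-\rho)d/2\qquad\text{and}\qquad q(1-\rho)(\ell-\rho)/2,
$$

uniformly over instances. Letting $\rho\downarrow0$ completes the proof of Theorem 3. ∎

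## F Posterior Success

Here $\sigma=1$, and observations are not rescaled.

### F.1 Proof of Theorem 4

**Step 1: Two forms of the variational problem.** Use the identity

$$
(K-1)(v+\varepsilon)^2+(\Delta-v)^2=K(v-v_0)^2+(K-1)g^2/K .
$$

Minimizing first over $v$ and $x$ shows that $\Psi(d)$ is the minimum of

$$
n\big[(K-1)(v+\varepsilon)^2+(\Delta-v)^2\big]+r(\Delta-x)^2 \tag{15}
$$

subject to $n,r\ge0$, $Kn+r=1$ and $nv+rx\le\sqrt{d(n+r)}$. Fix a minimizer $(n,r)$ of (5). Optimal values of $v$ and $x$ are

$$
v=v_0-\frac\kappa K,\qquad x=\Delta-\kappa,\qquad\kappa=\frac{\big(nv_0+r\Delta-\sqrt{d(n+r)}\big)_+}{n/K+r}.
$$

Let $A+Bt$ be the tangent to $\sqrt{dt}$ at $t=n+r>0$, with $A=B=0$ if $d=0$. On the segment $n',r'\ge0$, $Kn'+r'=1$, consider the affine function

$$
\frac{K-1}Kg^2n'+2\kappa\big(n'v_0+r'\Delta-A-B(n'+r')\big)-\kappa^2\Big(\frac{n'}K+r'\Big).
$$

At $(n,r)$, it has the same value and derivative as the continuously differentiable objective in (5). So $(n,r)$ minimizes it as well. Evaluating it at the two endpoints of the segment gives

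$$
\Psi(d)=\min\{H(1/K),H(1)\}-2\kappa A, \tag{16}
$$

where

$$
H(p)=\min_y\Big\{p\big[(y-\Delta)^2+2\kappa(y-B)\big]+(1-p)(y+\varepsilon)^2\Big\}.
$$

The function $H$ is concave.

**Step 2: Achievability.** Let $\Lambda_i$ be arm $i$'s log-likelihood ratio of mean $\Delta$ against mean $-\varepsilon$. Put

$$
U_i=\Lambda_i-\kappa(S_i-BN_i),
$$

which is linear in $S_i$ and $N_i$. After one pull of each arm, always pull an arm that maximizes $U_i$.

For $\eta>0$, define $V$ and $W$ as in Appendix C. Now $\eta$ is used only in the analysis, and $W\ge e^{-\kappa(S_a-BN_a)}$. The expectation of $W$ after the first $K$ pulls is a finite constant.

Let $u$ be the increment of the leader's score. As in Appendix C, under $\mu^{(a)}$ each later pull multiplies $\mathbb EW$ by at most

$$
\sup_{1/K\le p\le1}\mathbb E_{-\varepsilon}\,e^{pu+\eta u^2/8}.
$$

A Gaussian integral gives $\mathbb E_{-\varepsilon}e^{pu}=e^{-H(p)/2}$. As $\eta\downarrow0$, dominated convergence and concavity show that the supremum tends to $\exp(-\frac12\min\{H(1/K),H(1)\})$.

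Failure implies

$$
S_a\le\sqrt{dTN_a}+O(\sqrt T)\le AT+BN_a+O(\sqrt T).
$$

Apply Markov's inequality to $W$. Let $T\to\infty$ and then $\eta\downarrow0$. By (16), the failure exponent is at least $\Psi(d)/2$.

**Step 3: Converse.** Let $n_T=\lfloor nT\rfloor+1$. Give each arm mean $v$ for its first $n_T$ pulls. Afterwards, give it mean $x$ if it was the last of all $K$ arms to reach $n_T$ pulls, and mean $-\varepsilon$ otherwise. The last arm receives at most $rT$ further pulls.

We claim that the first $j$ means of any arm sum to at most $\sqrt{dTj}+O(1)$. By concavity of the square root, it suffices to check

$$
nv+rx\le\sqrt{d(n+r)}\qquad\text{and}\qquad nv\le\sqrt{dn}.
$$

The first is the constraint in (15). The second is clear if $v\le0$. If $v>0$, then $x=Kv+(K-1)\varepsilon>v$. The first inequality then gives $v\le\sqrt{d/(n+r)}$, which implies the second.

Lower all these means by $\rho>0$ to define $\mathsf Q$. Represent the noise by independent standard Gaussian sequences, one for each arm. Fix a constant $C$. Consider the event that, for every arm and every $j\ge1$, the first $j$ noise variables sum to at most $\rho j-C$.

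This event has positive probability, independent of $T$. Indeed, a random walk with negative drift has a finite supremum, and the first Gaussian step can be arbitrarily negative. For large $C$, no arm is ever certified on this event.

Let $a$ be the last arm to reach $n_T$ pulls, or any arm that never reaches $n_T$ if there is one. By (15),

$$
\mathrm{cost}(\mu^{(a)})\le(\Psi(d)+O(\rho))T+O(1).
$$

For some value of $a$, this bound and failure occur together with $\mathsf Q$-probability bounded below. Lemma 2, with unit noise variance, gives

$$
r_T^\star\ge\exp\big(-(\Psi(d)+O(\rho))T/2-O(\sqrt T)\big).
$$

Let $T\to\infty$ and then $\rho\downarrow0$.

**Step 4: The case $d=0$.** Here $A=B=0$. For every $\kappa\ge0$, the affine function in Step 1 lies below the objective in (5). Writing $x=\Delta-\kappa$, equation (16) therefore becomes

$$
\Psi(0)=\max_{x\le\Delta}\ \min\Big\{\Delta^2-x^2,\ \frac{\Delta^2-x^2}K+\frac{K-1}{K^2}(x+\varepsilon)^2\Big\}.
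$$

Both terms are concave in $x$. Their unconstrained maxima are at $0$ and $(K-1)\varepsilon$. The first term is at most the second exactly when $K(\Delta^2-x^2)\le(x+\varepsilon)^2$. There are three cases.

- If $\varepsilon^2\ge K\Delta^2$, the optimum is at $x=0$.
- If $(K^2-K+1)\varepsilon^2\le\Delta^2$, it is at $x=(K-1)\varepsilon$.
- Otherwise it is at the crossing point in $(0,(K-1)\varepsilon)$, where $\Psi(0)=\Delta^2-x^2=(x+\varepsilon)^2/K$.

Substituting in the first two cases, and solving the quadratic in the third, gives the stated formula. ∎

### F.2 Proof of Corollary 1

Take $v,x,f$ from (6), and set $n=f/K$ and $r=1-f$. The objective (15) then equals $\ell$, and $nv^2+rx^2=d$. Since $n,r>0$ and $v\ne x$, the Cauchy–Schwarz inequality is strict:

$$
nv+rx<\sqrt{d(n+r)} .
$$

We may therefore increase $x<1$ slightly without violating the constraint. This strictly lowers the objective, so $\Psi(d)<\ell$. ∎
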